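\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=1in]{geometry}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{algorithm}{Algorithm}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\EX}{\mathbb{E}}
\newcommand{\eye}{\mathbb{I}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\La}{\boldsymbol{\Lambda}}
\newcommand{\la}{\boldsymbol{\lambda}}
\newcommand{\De}{\boldsymbol{\Delta}}
\newcommand{\Ga}{\boldsymbol{\Gamma}}
\newcommand{\XI}{\boldsymbol{\Xi}}
\newcommand{\PI}{\boldsymbol{\Pi}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
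\newcommand{\cV}{\mathcal{V}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\Large\bfseries Redundant Factors and Attrition in Panel Data Models with Interactive Fixed Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We ask whether overestimating the number of factors is harmless for Bai's (2009) least squares estimator when units drop out of the panel. We consider a static model with strong factors, one regressor driven by the same factors and loadings, and bounded iid idiosyncratic terms. Both panel dimensions grow at the same rate, and positive shares of the units and of the periods are fully observed. Redundant factors leave the estimator asymptotically unchanged for all such designs if and only if the number of distinct exit dates is $o(T)$. Otherwise, one redundant factor can cause a first-order bias, even with a strictly exogenous regressor and homoskedastic errors. Rounding the exit dates down to a slowly widening grid removes this bias at no asymptotic cost.
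\end{abstract}

\section{Introduction}

Interactive fixed effects (IFE) models allow unobserved common shocks to affect each unit differently. To estimate such a model, a researcher has to choose a number of factors. The usual advice is to err on the high side. An omitted factor can make the estimator inconsistent, whereas a redundant factor is expected to fit only noise.

This advice rests on Moon and Weidner (2015). Bai (2009) and Moon and Weidner (2017) derive the limiting distribution of the least squares estimator for a known number of factors. Moon and Weidner (2015) prove that redundant factors do not change this distribution when the errors are iid normal, and they expect normality to be inessential. Liao et al.\ (2026) obtain related robustness results for principal components with non-normal errors. Both papers treat balanced panels. There, a redundant factor is essentially an eigenvector of the noise, and it is spread over the whole panel.

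Many panels are unbalanced because units drop out. Czarnowske and Stammann (2026) and Su, Wang, and Wang (2025) develop inference for the IFE estimator with missing observations. To our knowledge, its limiting distribution with redundant factors has not been derived for such panels. Czarnowske and Stammann (2026) rely on the balanced-panel result when they choose and vary the number of factors in their application. With missing observations, however, fitting the factors is no longer an eigenvalue problem. We ask for which patterns of attrition the advice remains correct.

We answer this question for a static model with one regressor and iid idiosyncratic terms that are bounded or normal. The factors are strong, $N$ and $T$ grow at the same rate, and positive shares of the units and of the periods are fully observed. There are four results. First, the estimator remains $\sqrt{NT}$-consistent with any fixed number of redundant factors. Second, its limiting distribution is unchanged if the idiosyncratic terms are normal, or if the number of distinct exit dates is $o(T)$. Third, the last condition is sharp. If the number of exit dates is of order $T$, there is a bounded, homoskedastic design in which $r$ redundant factors shift the estimator by at least a constant times $\sqrt r$ standard errors. A single factor can then absorb separate large errors all along the boundary of the observed region. This result also covers the missing data pattern in the main simulations of Czarnowske and Stammann (2026). Fourth, discarding a vanishing share of the observations, so that exits fall on a grid, restores the limiting distribution of the correctly specified estimator.

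Several earlier results are related. Moon and Weidner (2015, Section 4.3) give a balanced design in which redundant factors slow down convergence. In our design the rate is unaffected, and the bias disappears when the panel is balanced. The design has a random slope. Juodis and Weidner (2026) and Cardoso, Ferman, and Fernandes (2026) study the probability limit of the IFE estimator under slope heterogeneity, whereas our estimator is consistent. That low-rank fits to incomplete matrices can be approached along unbounded sequences is known (Gillis and Glineur 2011). We show that this affects the distribution of the slope estimator.

Section \ref{sec:main} presents the model and the results, and Section \ref{sec:conclusion} concludes. The Appendix contains the proofs and credits the techniques they borrow.

Vectors and matrices are in boldface. For a set $\cD$ of observed index pairs, $\mathbb R^{\cD}$ is the space of arrays indexed by $\cD$, with $\ip{\mb A}{\mb B}=\sum_{(i,t)\in\cD}A_{it}B_{it}$. An $N\times T$ matrix is identified with its restriction to $\cD$. The norm $\norm{\cdot}$ is the Euclidean (Frobenius) norm, and wpa1 means with probability approaching one.

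\section{Estimation with Redundant Factors}\label{sec:main}

\subsection{Model, Estimator, and Limiting Distribution}

The model is
\begin{equation}\label{eq:model}
y_{it}=x_{it}\beta+\la_i'\mb f_t+e_{it},\qquad (i,t)\in\cD\subseteq\{1,\dots,N\}\times\{1,\dots,T\}.
\end{equation}
The pattern $\cD$, the $N\times R^0$ matrix of loadings $\La$, and the $T\times R^0$ matrix of factors $\mb F$ are non-random. The sample size is $n=|\cD|$. The researcher fits $R\ge R^0\ge0$ factors, of which $r=R-R^0$ are redundant. In all limits, $R$ is fixed and $N/T\to\kappa^2\in(0,\infty)$.

Let $\cM_q$ be the closure in $\mathbb R^{\cD}$ of the matrices of rank at most $q$. The IFE estimator is
\begin{equation}\label{eq:estimator}
(\hat\beta_R,\widehat{\mb M})\in\underset{b\in\mathbb R,\ \mb M\in\cM_R}{\arg\min}\ \norm{\mb Y-b\mb X-\mb M}^2 .
\end{equation}
Taking the closure does not change the profile objective function. Thus $\hat\beta_R$ is the estimator of Czarnowske and Stammann (2026), with their inner minimum read as an infimum. Under the assumptions of either theorem below, a solution exists wpa1, and the results hold for any measurable choice of solution.

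\begin{assumption}[Attrition]\label{a:attrition}
$\cD=\{(i,t)\colon t\le T_i\}$, where $T=T_1\ge\dots\ge T_N$. Let $N_0$ be the number of units with $T_i=T$, and let $T_0=T_N$. The ratios $N_0/N$ and $T_0/T$ are bounded away from zero.
\end{assumption}

\begin{assumption}[Factors and Regressor]\label{a:factors}
i) $x_{it}=\la_i'\mb a_t+\mb c_i'\mb f_t+w_{it}$, where $\la_i$, $\mb f_t$, $\mb a_t$, and $\mb c_i$ are non-random and uniformly bounded. ii) The eigenvalues of $N^{-1}\sum_{i\le N_0}\la_i\la_i'$ and $T^{-1}\sum_{t\le T_0}\mb f_t\mb f_t'$ are bounded away from zero.
\end{assumption}

\begin{assumption}[Idiosyncratic Terms]\label{a:errors}
The pairs $(w_{it},e_{it})$ are iid with a fixed law that is either bounded or jointly normal. Moreover, $\EX[w_{it}]=0$, $\EX[e_{it}\mid w_{it}]=0$, and the variances $\sigma_w^2$ and $\sigma_e^2$ are positive.
\end{assumption}

The fully observed units and periods play the same role as the wide and tall blocks of Bai and Ng (2021). Let $m$ be the number of distinct values among $T_1,\dots,T_N$. We call it the number of exit dates.

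\begin{theorem}\label{t:invariance}
Under Assumptions \ref{a:attrition}--\ref{a:errors}, $\hat\beta_R-\beta=\cO_P(n^{-1/2})$. Suppose in addition that i) $R=R^0$, or ii) $(w_{it},e_{it})$ is normal, or iii) $m/T\to0$. Then
\begin{equation}\label{eq:limit}
\sqrt n\,(\hat\beta_R-\beta)=\frac{1}{\sigma_w^2\sqrt n}\sum_{(i,t)\in\cD}w_{it}e_{it}+o_P(1)\ \overset d\to\ \mathcal N\big(0,\ \EX[w_{it}^2e_{it}^2]/\sigma_w^4\big).
\end{equation}
\end{theorem}

Case i) is the benchmark. Case ii) carries the conclusion of Moon and Weidner (2015) over to every pattern allowed by Assumption \ref{a:attrition}, although for a narrower class of regressors than theirs. Case iii) does not need normality.

\begin{remark}[Centering]
The limit in \eqref{eq:limit} has no bias term, although the regressor depends on the factors and the units have series of different lengths. This disagrees with the expression for $\mb B_2$ in Czarnowske and Stammann (2026). For example, let $R=R^0=1$, $\lambda_i=1$, and $a_t=0$, and let half of the units exit at $T/2$. Set $c_i=1$ for these units and $c_i=0$ for the others. Set $f_t=1$ for $t\le T/2$ and $f_t=2$ afterwards. Their expressions give $\mb B_1=\mb B_3=0$ and $\mb B_2=(1/8-1/20)\sigma_e^2$, whereas the bias is zero by Theorem \ref{t:invariance}.
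\end{remark}

\subsection{Bias under Staggered Attrition}

A \emph{ladder} of length $\ell$ consists of units $i_1,\dots,i_\ell$ and periods $t_1,\dots,t_\ell$ such that $(i_j,t_k)\in\cD$ if and only if $k\le j$. Under Assumption \ref{a:attrition}, the exit dates, with one exiting unit for each, form a ladder of length $m$.

Cut a ladder into consecutive segments $g=1,2,\dots$. In each segment, pick one observed cell whose unit and period both belong to that segment, together with a number $d_g$. Give this unit the loading $d_gz^{-g}$ and this period the factor $z^{g}$. Set all other loadings and factors to zero. The unit from segment $g$ and the period from segment $g'$ have the product $d_gz^{g'-g}$, and this cell is observed only if $g'\le g$. As $z\to\infty$, the observed products converge to $d_g$ on the chosen cells and to zero elsewhere. Adding $r$ such arrays shows that
\begin{equation}\label{eq:ladder}
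\text{every array supported on at most $r$ cells in each segment belongs to }\cM_r .
\end{equation}
A redundant factor can therefore act like a large number of dummy variables, each placed on a large error. This matters when large errors are informative about the slope.

For $K>1$, let $\mathbb P_K$ be the following law of $(w_{it},e_{it})$. The pair $(w_{it},\varepsilon_{it})$ is uniform on the circle of radius $\sqrt2$. Independently, $\zeta_{it}=K$ with probability $1/(1+K^2)$, and $\zeta_{it}=-1/K$ otherwise. Finally,
\[
e_{it}=\varepsilon_{it}+\zeta_{it}w_{it}.
\]
With $x_{it}=w_{it}$, this is a model with the random slope $\beta+\zeta_{it}$. The law is bounded, and $\sigma_w^2=1$. Since $\zeta_{it}$ has mean zero and variance one,
\[
\EX[e_{it}\mid w_{it}]=0,\qquad \EX[e_{it}^2\mid w_{it}]=2 .
\]
All three bias terms of Czarnowske and Stammann (2026) are zero in this design.

\begin{theorem}\label{t:bias}
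Let $r\ge1$ and $c>0$. Let $\cD$ be any pattern that contains a ladder of length $\ell\ge cT$, and let $\La$ and $\mb F$ be arbitrary. Let $x_{it}=w_{it}$, where the pairs $(w_{it},e_{it})$ are iid with law $\mathbb P_K$. There is a $K_0=K_0(c,\kappa,R)$ such that, for every fixed $K\ge K_0$,
\[
\sqrt n\,(\hat\beta_R-\beta)=\frac1{\sqrt n}\sum_{(i,t)\in\cD}w_{it}e_{it}-b_N,
\]
where $b_N=\cO_P(1)$ and $b_N\ge\sqrt r\,\ell/(5\sqrt n)$ wpa1.
\end{theorem}

The ratio $\ell/\sqrt n$ is bounded away from zero, so the bias has the order of the standard error $\sqrt{2/n}$. A lower-tailed $z$-test based on this standard error over-rejects in the limit. Its limiting rejection probability is arbitrarily close to one if $r$, and then $K$, are chosen large enough.

Theorem \ref{t:bias} does not require Assumption \ref{a:attrition}. In the main simulation pattern of Czarnowske and Stammann (2026), a fixed share of the units is observed for $T/2$ consecutive periods with a uniformly drawn start. Such a unit is observed at $t>T/2$ exactly when it has not yet exited. Hence this pattern contains a ladder of length proportional to $T$ wpa1.

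Together, the two theorems give an exact threshold.

\begin{corollary}\label{c:threshold}
Let $r\ge1$, and fix sequences $\cD$, $\La$, and $\mb F$ as in Assumptions \ref{a:attrition} and \ref{a:factors}. Then $\sqrt n(\hat\beta_R-\hat\beta_{R^0})=o_P(1)$ for all regressors and bounded laws allowed by Assumptions \ref{a:factors} and \ref{a:errors} if and only if $m/T\to0$.
\end{corollary}

The share of missing observations does not enter this condition. Losing half of the units on one date is harmless. Losing one percent of them, one unit per period, need not be.

\begin{remark}[Scope of Theorem \ref{t:bias}]
The theorem concerns the global minimizer in \eqref{eq:estimator}. Its proof uses unbounded loadings and factors, so it says nothing about constrained or penalized estimators, or about algorithms that are stopped early. The errors are mean independent of the regressor, as in Moon and Weidner (2017), but they are not independent of it. The constant $1/5$ is not optimized.
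\end{remark}

\subsection{Bias Removal}

Corollary \ref{c:threshold} suggests a remedy that requires neither $R^0$ nor an estimate of the bias.

\begin{algorithm}\label{alg:round}
IFE estimation with rounded exit dates

\noindent Given the data, $R$, and an integer grid width $h_T$.
\begin{description}
\item[Step 1.] For each unit with $T_i<T$, discard the observations after period $T_0+h_T\lfloor(T_i-T_0)/h_T\rfloor$.
\item[Step 2.] Solve \eqref{eq:estimator} on the remaining sample and return the slope $\tilde\beta_R$.
\end{description}
\end{algorithm}

\begin{corollary}\label{c:round}
Let Assumptions \ref{a:attrition}--\ref{a:errors} hold, and let $h_T\to\infty$ and $h_T/T\to0$. Then, for every $R\ge R^0$ and any number of exit dates, $\tilde\beta_R$ satisfies \eqref{eq:limit}. In particular, $\sqrt n(\tilde\beta_R-\hat\beta_{R^0})=o_P(1)$.
\end{corollary}

\section{Concluding Remarks}\label{sec:conclusion}

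In the model studied here, the number of exit dates determines whether redundant factors are harmless for all error laws. If exits occur on a vanishing share of the dates, the fit to the noise depends to first order only on its variance, and the slope estimator is unaffected. If exits occur on a positive share of the dates, redundant factors can select individual large errors and bias the estimator. Rounding the exit dates turns the second case into the first.

We have not treated lagged dependent variables, regressors with additional strong factors, or dependent errors. We also leave open the exact value of the bias and the choice of the grid width in finite samples.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Arellano, M., and O. Bover (1995). Another look at the instrumental variable estimation of error-components models. \emph{Journal of Econometrics} 68, 29--51.

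Bai, J. (2009). Panel data models with interactive fixed effects. \emph{Econometrica} 77, 1229--1279.

Bai, J., and S. Ng (2021). Matrix completion, counterfactuals, and factor analysis of missing data. \emph{Journal of the American Statistical Association} 116, 1746--1763.

Boucheron, S., G. Lugosi, and P. Massart (2013). \emph{Concentration Inequalities}. Oxford University Press.

Brown, R. L., J. Durbin, and J. M. Evans (1975). Techniques for testing the constancy of regression relationships over time. \emph{Journal of the Royal Statistical Society B} 37, 149--192.

Cardoso, M., B. Ferman, and M. Fernandes (2026). Treatment-effect heterogeneity and interactive fixed effects: Can we control for too much? arXiv:2604.27187.

Carmona, P., and Y. Hu (2006). Universality in Sherrington--Kirkpatrick's spin glass model. \emph{Annales de l'Institut Henri Poincar\'e B} 42, 215--222.

Chirka, E. M. (1989). \emph{Complex Analytic Sets}. Kluwer.

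Chu, M. T., R. E. Funderlic, and G. H. Golub (1995). A rank-one reduction formula and its applications to matrix factorizations. \emph{SIAM Review} 37, 512--530.

Czarnowske, D., and A. Stammann (2026). Inference in unbalanced panel data models with interactive fixed effects. arXiv:2004.03414 (first version 2020).

Gillis, N., and F. Glineur (2011). Low-rank matrix approximation with weights or missing data is NP-hard. \emph{SIAM Journal on Matrix Analysis and Applications} 32, 1149--1165.

Heintz, J. (1983). Definability and fast quantifier elimination in algebraically closed fields. \emph{Theoretical Computer Science} 24, 239--277.

Juodis, A., and M. Weidner (2026). Factor-augmented panel regressions and variance-weighted treatment effects. arXiv:2604.18078.

Law, M., Y. Ritov, R. Zhang, and Z. Zhu (2021). Rank-constrained least-squares: Prediction and inference. arXiv:2111.14287.

Liao, Y., X. Tong, W. Wang, and D. Xiu (2026). Fixed-order PCA: Theory for overestimated factor models. arXiv:2605.18448.

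Moon, H. R., and M. Weidner (2015). Linear regression for panel with unknown number of factors as interactive fixed effects. \emph{Econometrica} 83, 1543--1579.

Moon, H. R., and M. Weidner (2017). Dynamic linear panel regression models with interactive fixed effects. \emph{Econometric Theory} 33, 158--195.

Su, L., F. Wang, and Y. Wang (2025). Estimation and inference for unbalanced panel data models with interactive fixed effects. SSRN working paper 5177283.

Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.

\endgroup

\appendix
\section{Appendix: Derivation of the Results}

The derivation has six parts. Part 1 bounds the fit of a low-rank array to noise. Part 2 relates the bias to the slope of this fit in the direction of the regressor. Part 3 removes the true factors, and Part 4 shows that the law of the noise is irrelevant when $m/T\to0$. Parts 5 and 6 prove the theorems and corollaries.

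We call a random array \emph{admissible} if its entries are independent with mean zero, and each entry is bounded or normal, with bounds and variances that do not grow with $N$. The constant $C$ does not depend on $N$ and may change between lines. We use freely that $\cM_q+\cM_{q'}\subseteq\cM_{q+q'}$, and that a fully observed submatrix of an element of $\cM_q$ has rank at most $q$.

\subsection*{Part 1. Fitting noise on an arbitrary pattern}

For $\cS\subseteq\mathbb R^{\cD}$, define
\[
\omega(\mb Z,\cS)=\EX\sup_{\mb S\in\cS}\ip{\mb Z}{\mb S},\qquad
\nu_q(\mb Z)=\sup\{\ip{\mb Z}{\mb S}\colon \mb S\in\cM_q,\ \norm{\mb S}\le1\}.
\]
Law et al.\ (2021) bound such suprema for arbitrary designs, up to a logarithm, using real algebraic geometry. We cannot afford the logarithm and use complex volumes instead.

\begin{lemma}\label{l:net}
Let $\cD$ be any pattern with $N$ rows and $T$ columns, and let $0<\rho\le1$. Every subset of the unit ball of $\cM_q$ contains a $\rho$-net with at most $(5/\rho)^{2q(N+T)}$ points. For admissible $\mb Z$, we have $\EX\,\nu_q(\mb Z)^2\le Cq(N+T)$, where $C$ depends only on the sub-Gaussian norms of the entries.
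\end{lemma}

\begin{proof}
Consider the quadratic map from $\mathbb C^{q(N+T)}$ to $\mathbb C^{\cD}$ that sends loadings and factors to their observed products. The Zariski closure $V$ of its image is irreducible, has dimension $d\le q(N+T)$, and contains $\cM_q$. A generic affine subspace of codimension $d$ meets $V$ in $\deg V$ points, all of which lie in the image. Its preimage is defined by $d$ quadratic equations. By B\'ezout's inequality (Heintz 1983), the preimage has at most $2^d$ irreducible components. Each component maps to one point, so $\deg V\le2^d$.

For a ball centered at a point of $V$, the $2d$-dimensional volume of $V$ inside the ball is between $1$ and $\deg V$ times the volume of a ball of the same radius in $\mathbb C^d$. This follows from Lelong's monotonicity theorem; see Chirka (1989, Chapter 3). Balls of radius $\rho/2$ around $\rho$-separated points of the unit ball are disjoint and lie in the ball of radius $3/2$ around $0\in V$. There are therefore at most $2^d(3/\rho)^{2d}\le(5/\rho)^{2d}$ such points. A maximal separated set is a net. The second claim follows from the tail form of Dudley's inequality (Vershynin 2018, Theorem 8.1.6).
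\end{proof}

A convex 1-Lipschitz function of an admissible array is sub-Gaussian around its mean, with a constant free of the dimension. This is Talagrand's inequality for the bounded entries, combined by conditioning with Gaussian concentration for the normal entries (Boucheron, Lugosi, and Massart 2013, Chapters 5--7). Hence $\nu_q(\mb Z)\le C\sqrt N$ wpa1. Moreover, for nonempty subsets $\cS_1,\dots,\cS_J$ of the unit ball,
\begin{equation}\label{eq:union}
\omega\Big(\mb Z,\bigcup_j\cS_j\Big)\le\max_j\omega(\mb Z,\cS_j)+C\sqrt{\log J}.
\end{equation}

\subsection*{Part 2. Expansion of the estimator}

Suppose that Assumptions \ref{a:attrition}--\ref{a:errors} or the assumptions of Theorem \ref{t:bias} hold. In both cases, $n$ has the exact order $N^2$. Write $\mb M_0=\La\mb F'$ and $\mb X=\overline{\mb X}+\mb W$, where $\overline{\mb X}=\La\mb A'+\mb C\mb F'$. In Theorem \ref{t:bias}, $\overline{\mb X}=\mb 0$. Let $\nu=\nu_q$ for a fixed $q$ that exceeds all ranks below. Define
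\[
\hat h=\beta-\hat\beta_R,\qquad \widehat\De=\widehat{\mb M}-\mb M_0,\qquad \widehat{\mb E}=\mb E+\hat h\mb X-\widehat\De .
\]

\emph{Preliminary rate.} Since $\nu(\mb W)\le\norm{\mb W}/2$ wpa1,
\[
\norm{h\mb W-\De}^2\ge\tfrac12\big(h^2\norm{\mb W}^2+\norm{\De}^2\big)\quad\text{for all }h\in\mathbb R,\ \De\in\cM_q .
\]
The objective in \eqref{eq:estimator} is therefore coercive and has a minimizer. Let $\De_1=\widehat\De-\hat h\overline{\mb X}$. The inequality $\norm{\widehat{\mb E}}\le\norm{\mb E}$ gives
\[
\tfrac12\big(\hat h^2\norm{\mb W}^2+\norm{\De_1}^2\big)\le2|\hat h\ip{\mb W}{\mb E}|+2\nu(\mb E)\norm{\De_1}.
\]
Because $\ip{\mb W}{\mb E}$ and $\norm{\mb X}$ are $\cO_P(N)$, it follows that $\hat h=\cO_P(N^{-1/2})$, $\norm{\widehat\De}=\cO_P(\sqrt N)$, and $\nu(\widehat{\mb E})=\cO_P(\sqrt N)$.

\emph{First-order conditions.} Under Assumptions \ref{a:attrition} and \ref{a:factors}, let $\La_0$ and $\mb F_0$ be $\La$ and $\mb F$ with the rows $i>N_0$ and $t>T_0$ set to zero. Put $\mb P=\La_0(\La_0'\La_0)^{-1}$ and $\mb Q=\mb F_0(\mb F_0'\mb F_0)^{-1}$. Then $\mb P'\La=\mb F'\mb Q=\eye$, and $\norm{\mb P}$ and $\norm{\mb Q}$ are $\cO(N^{-1/2})$. The products $\mb P'\mb S$ and $\mb S\mb Q$ involve only observed entries of $\mb S$. Hence
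\[
\cL_\eta\mb S=(\eye+\eta\,\mb C\mb P')\,\mb S\,(\eye+\eta\,\mb Q\mb A')=\mb S+\eta\,\dot\cL\mb S+\eta^2\ddot\cL\mb S
\]
is a well-defined linear map on $\mathbb R^{\cD}$ that preserves $\cM_R$. The maps $\dot\cL$ and $\ddot\cL$ have bounded operator norms and take values in $\cM_{2R^0}$. Also,
\[
\dot\cL\mb M_0=\overline{\mb X},\qquad \mb M_\eta:=\cL_\eta\mb M_0=(\La+\eta\mb C)(\mb F+\eta\mb A)'.
\]
In the setting of Theorem \ref{t:bias}, let $\cL_\eta$ be the identity.

Varying $b$ gives $\ip{\widehat{\mb E}}{\mb X}=0$. Varying $\eta$ in $\cL_\eta\widehat{\mb M}$ gives $\ip{\widehat{\mb E}}{\overline{\mb X}+\dot\cL\widehat\De}=0$. Subtracting these equations yields
\begin{equation}\label{eq:foc}
\ip{\mb W}{\mb X}(\hat\beta_R-\beta)=\ip{\mb W}{\mb E}-\BB,\qquad
\BB:=\ip{\mb W}{\widehat\De}+\ip{\widehat{\mb E}}{\dot\cL\widehat\De}.
\end{equation}
Here $\ip{\mb W}{\mb X}=n\sigma_w^2+\cO_P(N)$ and $|\BB|\le(\nu(\mb W)+C\nu(\widehat{\mb E}))\norm{\widehat\De}=\cO_P(N)$. Thus $\hat h=\cO_P(1/N)$, which is the first claim of Theorem \ref{t:invariance}.

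\emph{The bias as a slope.} Let
\[
\phi(\mb Z,\De)=2\ip{\mb Z}{\De}-\norm{\De}^2,\qquad
G_\eta(\mb Z)=\max_{\De\in\cM_R-\mb M_\eta}\phi(\mb Z,\De).
\]
The function $G_\eta$ is convex and satisfies $0\le G_\eta\le\nu_{2R}^2$. Its maximizers have norm at most $2\nu(\mb Z)$. The array $\widehat\De$ is a maximizer for $G_0(\mb E+\hat h\mb X)$, and $\norm{\hat h\mb X}=\cO_P(1)$. Therefore $\phi(\mb E,\widehat\De)\ge G_0(\mb E)-\cO_P(\sqrt N)$.

Since $\cL_\eta\widehat\De\in\cM_R-\mb M_\eta$, we have $G_\eta(\mb E+\eta\mb W)\ge\phi(\mb E+\eta\mb W,\cL_\eta\widehat\De)$. The right side is a polynomial in $\eta$. Its linear coefficient is
\[
2\ip{\mb W}{\widehat\De}+2\ip{\mb E-\widehat\De}{\dot\cL\widehat\De}=2\BB+\cO_P(\sqrt N),
\]
and its higher coefficients are $\cO_P(N)$. For $|\eta|\le1$, we obtain
\begin{equation}\label{eq:slope}
2\eta\,\BB\le G_\eta(\mb E+\eta\mb W)-G_0(\mb E)+\eta^2\cO_P(N)+\cO_P(\sqrt N).
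\end{equation}
The $\cO_P$ terms do not depend on $\eta$. In the setting of Theorem \ref{t:bias}, the polynomial is linear and the term $\eta^2\cO_P(N)$ is absent.

\subsection*{Part 3. Removing the true factors}

Let $\cV\subseteq\mathbb R^{\cD}$ be the linear space of all arrays $\La\mb A_1'+\mb C_1\mb F'$. Let $\cC=\cV+\cM_r$, which is a cone contained in $\cM_{R+R^0}$. Define $\nu_{\cC}$ like $\nu_q$, with $\cC$ in place of $\cM_q$. Then $\nu_{\cC}(\mb Z)^2=\sup_{\De\in\cC}\phi(\mb Z,\De)$.

\begin{lemma}\label{l:reduce}
Let Assumptions \ref{a:attrition} and \ref{a:factors} hold. i) For admissible $\mb Z$, $G_0(\mb Z)=\nu_{\cC}(\mb Z)^2+\cO_P(\sqrt N)$. ii) If the entries of $\mb Z$ are iid standard normal, the law of $\nu_{\cC}(\mb Z)$ does not depend on $(\La,\mb F)$.
\end{lemma}

\begin{proof}
i) Both suprema can be restricted to $\norm{\De}\le C\sqrt N$ wpa1. For such $\De$, the norms of $\mb P'\De$ and $\De\mb Q$ are $\cO(1)$. Adding to $\De$ an array of bounded rank and bounded norm changes $\phi(\mb Z,\De)$ by $\cO_P(\sqrt N)$, uniformly. It suffices to pass between the two sets by such additions.

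Let $\mb M=\mb M_0+\De\in\cM_R$. Then $\Ga=\mb P'\mb M\mb Q=\eye+\cO(N^{-1/2})$. For a full matrix $\mb M$, subtracting $\mb M\mb Q\Ga^{-1}\mb P'\mb M$ lowers the rank by $R^0$. This is Wedderburn's formula (Chu, Funderlic, and Golub 1995). On $\cD$, the operation is a continuous function of the observed entries. Hence
\[
\mb M-(\La+\De\mb Q)\,\Ga^{-1}(\mb F'+\mb P'\De)\in\cM_r .
\]
Expanding the product shows that $\De-\De\mb Q\Ga^{-1}\mb P'\De\in\cC$.

Conversely, let $\De\in\cC$, and put $\mb A_1'=\mb P'\De$ and $\mb C_1=(\eye-\La\mb P')\De\mb Q$. Then
\begin{equation}\label{eq:oblique}
\De=\La\mb A_1'+\mb C_1\mb F'+(\eye-\La\mb P')\De(\eye-\mb Q\mb F').
\end{equation}
The map in the last term annihilates $\cV$ and preserves $\cM_r$, so this term is in $\cM_r$. Adding $(\La+\mb C_1)(\mb F+\mb A_1)'$ to it shows that $\mb M_0+\De+\mb C_1\mb A_1'\in\cM_R$.

ii) We apply recursive residuals (Brown, Durbin, and Evans 1975; see also Arellano and Bover 1995) in both dimensions. For $t\ge T_0$, the vectors supported on $\{1,\dots,t\}$ and orthogonal to $\mb F$ form a space of dimension $t-R^0$. These spaces are nested. Choose orthonormal $\mb v_{R^0+1},\dots,\mb v_T$ such that $\mb v_{R^0+1},\dots,\mb v_t$ span the space for each $t\ge T_0$. Choose $\mb u_{R^0+1},\dots,\mb u_N$ in the same way for $\La$ and $N_0$. Let $\cD^*=\{(j,s)\in\cD\colon j,s>R^0\}$.

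For $(j,s)\in\cD^*$, the matrix $\mb u_j\mb v_s'$ is supported on $i\le\max(j,N_0)$ and $t\le\max(s,T_0)$. By Assumption \ref{a:attrition}, this rectangle lies in $\cD$. These matrices are therefore orthonormal in $\mathbb R^{\cD}$ and orthogonal to $\cV$. By \eqref{eq:oblique}, a full matrix of the form $\La\mb A_1'+\mb C_1\mb F'$ that vanishes on $\cD$ is zero. Thus $\dim\cV=R^0(N+T-R^0)=n-|\cD^*|$, and the matrices $\mb u_j\mb v_s'$ form a basis of $\cV^\perp$.

Write $\mb Z^*=(\mb u_j'\mb Z\mb v_s)_{(j,s)\in\cD^*}$ for the coordinates in this basis. The map $\mb S\mapsto\mb S^*$ sends the matrices of rank at most $r$ onto the matrices of rank at most $r$ on $\cD^*$. Since $\phi$ is additive over $\cV$ and $\cV^\perp$,
\[
\nu_{\cC}(\mb Z)^2=\norm{\operatorname{proj}_{\cV}\mb Z}^2+\nu_r^*(\mb Z^*)^2,
\]
where $\nu_r^*$ is $\nu_r$ for the pattern $\cD^*$. For standard normal $\mb Z$, the first term is chi-square with $n-|\cD^*|$ degrees of freedom, and $\mb Z^*$ is an independent standard normal array.
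\end{proof}

\subsection*{Part 4. Few exit dates}

\begin{lemma}\label{l:universal}
Let Assumption \ref{a:attrition} hold and $m/T\to0$. Let $\mb Z$ and $\widetilde{\mb Z}$ be admissible arrays, each with iid entries of variance one. Then $\EX\,\nu_{\cC}(\mb Z)-\EX\,\nu_{\cC}(\widetilde{\mb Z})=o(\sqrt N)$.
\end{lemma}

\begin{proof}
Set $q=R+R^0$. The units fall into $m$ \emph{cohorts} with a common exit date. Likewise, the periods fall into $m$ groups in which the same units are observed. The cone $\cC$ is invariant under orthogonal transformations of the rows within cohorts that fix $\La$. It is also invariant under orthogonal transformations of the columns within groups that fix $\mb F$.

Fix a small $\epsilon>0$, a set $\cJ$ of units, and a set $\cH$ of periods, each of size at most $\epsilon N$. Let $\cS(L_1,L_2)$ be the set of $\mb S\in\cC$ with
\[
\norm{\mb S}\le1,\qquad \sum_{i\notin\cJ}\norm{\mb S_{i\cdot}}^4\le\frac{L_1}N,\qquad \sum_{t\notin\cH}\norm{\mb S_{\cdot t}}^4\le\frac{L_2}N .
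\]
We replace the noise on the four blocks defined by $\cJ$ and $\cH$, one block at a time. In Steps 1 and 2, $\mb Z$ and $\widetilde{\mb Z}$ denote admissible arrays with unit variances that are independent on the block being replaced and equal elsewhere. All $o(\cdot)$ terms are uniform in $(\cJ,\cH)$, and $C$ does not depend on $\epsilon$, $L_1$, or $L_2$.

\medskip
\emph{Step 1. The block $\cJ^c\times\cH^c$.} We claim that, for fixed $L_1$ and $L_2$, replacing this block changes $\omega(\mb Z,\cS(L_1,L_2))$ by $o(\sqrt N)$.

Let $\mb S\in\cS(L_1,L_2)$. The observed part of the block in cohort $k$ is a full matrix of rank at most $q$. Let $\alpha_k$ and $\bar\alpha_k$ be the sums of the fourth powers of its row norms and of its column norms. Each term $\mb u\mb v'$ of its singular value decomposition has row and column norms no larger than those of the matrix. The inequality $\norm{\mb u}_3^2\le\norm{\mb u}_2\norm{\mb u}_4$ then gives
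\[
\norm{\mb u}_3\norm{\mb v}_3\le\big(\norm{\mb u}_4^4\norm{\mb v}_2^4\cdot\norm{\mb u}_2^4\norm{\mb v}_4^4\big)^{1/8}\le(\alpha_k\bar\alpha_k)^{1/8}.
\]
We have $\sum_k\alpha_k\le L_1/N$ and $\sum_k\bar\alpha_k\le L_2/N$. By H\"older's inequality,
\begin{equation}\label{eq:cubic}
\sum_{i\notin\cJ,\,t\notin\cH}|S_{it}|^3\le q^3\sum_{k=1}^m(\alpha_k\bar\alpha_k)^{3/8}\le\frac{\delta_N}{\sqrt N},\qquad
\delta_N:=q^3(L_1L_2)^{3/8}\Big(\frac mN\Big)^{1/4}\to0 .
\end{equation}

Replace $\cS(L_1,L_2)$ by a $\rho$-net from Lemma \ref{l:net}. This changes $\omega$ by at most $\rho\,\EX\,\nu_{2q}(\mb Z)\le C\rho\sqrt N$. In each net point, set to zero the entries in the block that exceed $N^{-1/2}$ in absolute value. By \eqref{eq:cubic}, the deleted part has squared norm at most $\delta_N$. This changes $\omega$ by at most $C\{\delta_NN\log(5/\rho)\}^{1/2}$. Finally, for $\tau>0$, replace the maximum over the truncated net by
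\[
\Phi(\mb Z)=\frac1{\tau\sqrt N}\log\sum_{\mb S}\exp\big(\tau\sqrt N\ip{\mb Z}{\mb S}\big).
\]
The error is at most $C\sqrt N\log(5/\rho)/\tau$.

We now interpolate as in Carmona and Hu (2006). On the block, let $Z_{it}(s)=Z_{it}\cos s+\widetilde Z_{it}\sin s$ for $0\le s\le\pi/2$, with derivative $\dot Z_{it}(s)$. Then
\[
\frac{d}{ds}\EX\,\Phi(\mb Z(s))=\sum_{i\notin\cJ,\,t\notin\cH}\EX\big[\dot Z_{it}(s)\,\partial_{it}\Phi(\mb Z(s))\big].
\]
Expand $\partial_{it}\Phi$ in the coordinate $(i,t)$ around zero. The constant and linear terms contribute nothing, because $\EX[\dot Z_{it}(s)]=\EX[\dot Z_{it}(s)Z_{it}(s)]=0$.

Let $\mu_{it}$ be the average of $|S_{it}|^3$ under weights proportional to the summands in $\Phi$. Let $\mu_{it}^0$ be the same average with the coordinate $(i,t)$ of the noise set to zero. We have $|\partial_{it}^3\Phi|\le8\tau^2N\mu_{it}$. Because of the truncation, moving this coordinate by $z$ changes each normalized weight by a factor of at most $e^{2\tau|z|}$. Since $\mu_{it}^0$ is independent of the cell $(i,t)$, the expected remainder is at most $C_\tau N\,\EX\mu_{it}^0$, and $\EX\mu_{it}^0\le C_\tau\EX\mu_{it}$. Summing and using \eqref{eq:cubic} bounds the derivative by $C_\tau\delta_N\sqrt N$. Letting $N\to\infty$, then $\tau\to\infty$, and then $\rho\to0$ proves the claim.

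\medskip
\emph{Step 2. The block $\cJ^c\times\cH$.} Suppose that the noise on $\cJ^c\times\cH^c$ is standard normal. We claim that
\begin{equation}\label{eq:swap}
\omega\big(\mb Z,\cS(L_1,L_2)\big)\le\omega\big(\widetilde{\mb Z},\cS(81L_1/\epsilon,L_2)\big)+\big(C\epsilon^{1/4}+o(1)\big)\sqrt N .
\end{equation}
Let cohort $k$ have $n_k$ units outside $\cJ$. Write $\mb S_k$, $\mb Z_k$, and $\widetilde{\mb Z}_k$ for the submatrices formed by these units and their observed periods in $\cH$. Cohorts with empty submatrices are ignored.

We first fix the row spaces of the $\mb S_k$ approximately. Write $\mb S_k=\mb O_k\mb B_k$ with $\mb B_k=\mb O_k'\mb S_k$, where the $q$ columns of $\mb O_k$ are orthonormal or zero. The stacked array $(\mb B_k)_k$ lies in the unit ball of $\cM_q$ for a pattern with at most $mq$ rows and $\epsilon N$ columns. Take an $\epsilon$-net of this ball. For a net point $(\mb B_k^\circ)_k$, let the columns of $\mb V_k$ be an orthonormal basis of the row space of $\mb B_k^\circ$. Every $\mb S$ satisfies
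\begin{equation}\label{eq:class}
\sum_k\norm{\mb S_k(\eye-\mb V_k\mb V_k')}^2\le\epsilon^2
\end{equation}
for some net point. The logarithm of the size of the net is at most $C(m+\epsilon N)\log(5/\epsilon)$. By \eqref{eq:union}, we may fix one net point and impose \eqref{eq:class}, within the error allowed in \eqref{eq:swap}. The rows of $\mb S_k\mb V_k\mb V_k'$ are linear combinations of the rows of $\mb B_k^\circ$. The residual array in \eqref{eq:class} therefore belongs to $\cM_{2q}$.

Next we match the two noise blocks by reflections. Put $\XI_k=\mb Z_k\mb V_k$ and $\widetilde\XI_k=\widetilde{\mb Z}_k\mb V_k$. Their rows are independent sub-Gaussian vectors of dimension at most $q$ with identity covariance. Let $\mathbb M_k$ project off the loadings of the $n_k$ units, and let $\mb D_k=\mathbb M_k(\XI_k-\widetilde\XI_k)$. The projection $\eye-\mathbb M_k$ has rank at most $R^0$, so $(\eye-\mathbb M_k)\XI_k$ and $(\eye-\mathbb M_k)\widetilde\XI_k$ have bounded fourth moments. Computing variances of sums over independent rows gives
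\[
\EX\norm{\mb D_k'\mb D_k-2n_k\eye}^2+\EX\norm{\mb D_k'(\XI_k+\widetilde\XI_k)}^2+\EX\sum_i\norm{(\mb D_k)_{i\cdot}}^4\le Cn_k .
\]
Call cohort $k$ \emph{good} if $\mb D_k'\mb D_k\ge n_k\eye$ and $\sum_i\norm{(\mb D_k)_{i\cdot}}^4\le n_k/\epsilon$. It fails to be good with probability at most $C(1/n_k+\epsilon)$.

For a good cohort, let $\PI_k$ be the projection onto the columns of $\mb D_k$, and let $\mb U_k=\eye-2\PI_k$. Otherwise, let $\mb U_k=\eye$. For a good cohort,
\[
\XI_k-\mb U_k\widetilde\XI_k=(\eye-\mathbb M_k)(\XI_k-\widetilde\XI_k)+\PI_k(\XI_k+\widetilde\XI_k).
\]
The last term has squared norm at most $\norm{\mb D_k'(\XI_k+\widetilde\XI_k)}^2/n_k$. The good event thus contributes at most $C$ to $\EX\norm{\XI_k-\mb U_k\widetilde\XI_k}^2$. By the Cauchy--Schwarz inequality, its complement contributes at most $Cn_k(1/n_k+\epsilon)^{1/2}$. Therefore
\begin{equation}\label{eq:match}
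\EX\sum_k\norm{\XI_k-\mb U_k\widetilde\XI_k}^2\le C\big(\sqrt{mN}+\sqrt\epsilon\,N\big).
\end{equation}

Let $\mb U$ act as $\mb U_k$ on these units of cohort $k$, and as the identity on all other units. It is orthogonal and fixes $\La$, so it preserves $\cC$ and all column norms. In a good cohort, $(\PI_k)_{ii}\le\norm{(\mb D_k)_{i\cdot}}^2/n_k$, and hence $\sum_i(\PI_k)_{ii}^2\le1/(\epsilon n_k)$. With sums over the $n_k$ units,
\[
\sum_i\Big\lVert\sum_j(\PI_k)_{ij}\mb S_{j\cdot}\Big\rVert^4\le\sum_i(\PI_k)_{ii}^2\Big(\sum_j\norm{\mb S_{j\cdot}}^2\Big)^2\le\frac1\epsilon\sum_j\norm{\mb S_{j\cdot}}^4 .
\]
By Minkowski's inequality, $\mb U$ maps $\cS(L_1,L_2)$ into $\cS(81L_1/\epsilon,L_2)$.

Let $\mb Z^\dagger$ be $\widetilde{\mb Z}$ with its normal block $\cJ^c\times\cH^c$ multiplied by $\mb U$. Since $\mb U$ is independent of this block, $\mb Z^\dagger$ has the law of $\widetilde{\mb Z}$. The products $\ip{\mb Z}{\mb S}$ and $\ip{\mb Z^\dagger}{\mb U\mb S}$ have equal contributions from outside $\cJ^c\times\cH$. Splitting $\mb S_k$ as in \eqref{eq:class} gives
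\[
\ip{\mb Z}{\mb S}-\ip{\mb Z^\dagger}{\mb U\mb S}\le\Big(\sum_k\norm{\XI_k-\mb U_k\widetilde\XI_k}^2\Big)^{1/2}+\epsilon\,\nu_{2q}(\mb Z)+\epsilon\,\nu_{2q}(\widetilde{\mb Z}).
\]
Taking suprema and expectations, and using \eqref{eq:match} and Lemma \ref{l:net}, proves \eqref{eq:swap}. Exchanging rows and columns gives the same bound for the block $\cJ\times\cH^c$, with $L_2$ enlarged in place of $L_1$.

\medskip
\emph{Step 3. Conclusion.} Let $\mb S\in\cC$ with $\norm{\mb S}\le1$. At most $\epsilon N$ rows and $\epsilon N$ columns have squared norm above $1/(\epsilon N)$. Taking them as $\cJ$ and $\cH$ puts $\mb S$ in $\cS(1/\epsilon,1/\epsilon)$. There are at most $\exp\{CN\epsilon\log(1/\epsilon)\}$ pairs $(\cJ,\cH)$. By \eqref{eq:union}, fixing one pair costs at most $C\epsilon^{1/4}\sqrt N$.

Start from the array $\mb Z$ of the lemma. Make the block $\cJ^c\times\cH^c$ normal by Step 1. Give the blocks $\cJ^c\times\cH$ and $\cJ\times\cH^c$ the law of $\widetilde{\mb Z}$ by Step 2. Then give $\cJ^c\times\cH^c$ this law by Step 1. Finally, replace $\cJ\times\cH$, which costs at most $C\sqrt{\epsilon N}$ by Lemma \ref{l:net} applied to that block. Dropping the fourth-power constraints yields
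\[
\EX\,\nu_{\cC}(\mb Z)\le\EX\,\nu_{\cC}(\widetilde{\mb Z})+\big(C\epsilon^{1/4}+o(1)\big)\sqrt N .
\]
Let $\epsilon\to0$ and exchange the two laws.
\end{proof}

\subsection*{Part 5. Proofs of Theorem \ref{t:invariance} and Corollary \ref{c:round}}

For small fixed $|\eta|$, the pair $(\La+\eta\mb C,\mb F+\eta\mb A)$ still satisfies the conditions that Assumption \ref{a:factors} places on loadings and factors. Let $\cC_\eta$ be its cone. Let $\gamma_N$ be the squared mean of $\nu_{\cC_\eta}$ under standard normal noise. By Lemmas \ref{l:net} and \ref{l:reduce}, $\gamma_N$ is $\cO(N)$ and does not depend on $\eta$.

The array $\mb E+\eta\mb W$ has iid entries with variance $s_\eta^2=\sigma_e^2+\eta^2\sigma_w^2$. In each of the three cases,
\[
\big\{\EX\,\nu_{\cC_\eta}(\mb E+\eta\mb W)\big\}^2=s_\eta^2\gamma_N+o(N).
\]
In case i), $\cC_\eta$ is a linear space. For every law, the second moment of $\nu_{\cC_\eta}$ is then the dimension times the noise variance, and its variance is $\cO(1)$. In case ii), the claim follows by scaling. In case iii), it is Lemma \ref{l:universal}.

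Concentration and Lemma \ref{l:reduce} now give $G_\eta(\mb E+\eta\mb W)=s_\eta^2\gamma_N+o_P(N)$. By \eqref{eq:slope},
\[
2\eta\,\BB/N\le\eta^2\cO_P(1)+o_P(1)
\]
for every small fixed $\eta$ of either sign, where the $\cO_P(1)$ term does not depend on $\eta$. Hence $\BB=o_P(N)$. Equation \eqref{eq:foc} and the central limit theorem prove Theorem \ref{t:invariance}.

Algorithm \ref{alg:round} leaves $N_0$ and $T_0$ unchanged and produces at most $T/h_T+2=o(T)$ exit dates. Case iii) therefore applies to the remaining sample. At most $Nh_T=o(n)$ observations are discarded, so the normalized sum in \eqref{eq:limit} changes by $o_P(1)$. Together with case i), this proves Corollary \ref{c:round}. \qed

\subsection*{Part 6. Proofs of Theorem \ref{t:bias} and Corollary \ref{c:threshold}}

Here $G_\eta=G$ does not depend on $\eta$. If $\De$ is a maximizer for $G(\mb Z)$, changing $Z_{it}$ by $z$ lowers $G$ by at most $2|z\Delta_{it}|$. For bounded admissible $\mb Z$, the Efron--Stein inequality therefore gives $\operatorname{Var}G(\mb Z)\le C\,\EX\norm{\De}^2=\cO(N)$. Using \eqref{eq:slope} with $\eta=-1/K$,
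\begin{equation}\label{eq:lower}
\BB\ge\frac K2\big\{\EX\,G(\mb E)-\EX\,G(\mb E-\mb W/K)\big\}-\cO_P(\sqrt N).
\end{equation}

\emph{Comparing the two expectations.} Let $\mb Z_1$ have the entries $\varepsilon_{it}\mb 1\{\zeta_{it}=K\}$, and let $\mb Z_0$ have the entries $\varepsilon_{it}\mb 1\{\zeta_{it}\ne K\}$. By rotation invariance, $\varepsilon_{it}+zw_{it}$ has the law of $\sqrt{1+z^2}\,\varepsilon_{it}$ for every $z$. Thus
\begin{align*}
\mb E&\overset d=\sqrt{1+K^2}\,\mb Z_1+\sqrt{1+K^{-2}}\,\mb Z_0=:\mb Z,\\
\mb E-\mb W/K&\overset d=\sqrt{1+(K-1/K)^2}\,\mb Z_1+\sqrt{1+4K^{-2}}\,\mb Z_0=\theta\mb Z+(1-\theta)c_K\mb Z_0 .
\end{align*}
The last equality defines $\theta\in(0,1)$ and $c_K$. As $K\to\infty$,
\[
\theta=\Big(\frac{K^2-1+K^{-2}}{K^2+1}\Big)^{1/2}=1-K^{-2}+\cO(K^{-4}),\qquad
c_K=\frac{\sqrt{1+4K^{-2}}-\theta\sqrt{1+K^{-2}}}{1-\theta}\to\frac52 .
\]
The entries of $\mb Z_0$ are bounded by $\sqrt2$ for every $K$. For large $K$, Lemma \ref{l:net} gives $\EX\,G(c_K\mb Z_0)\le C_0R(N+T)$ with an absolute constant $C_0$. By convexity of $G$,
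\begin{equation}\label{eq:convex}
\EX\,G(\mb E)-\EX\,G(\mb E-\mb W/K)\ge(1-\theta)\big\{\EX\,G(\mb E)-C_0R(N+T)\big\}.
\end{equation}

\emph{The gain from the ladder.} Cut the ladder into $\lfloor\ell/d\rfloor$ segments of length $d=\lceil K\sqrt{2r}\rceil$. Each segment has $d(d+1)/2$ observed cells. Select the first $r$ of them with $\zeta_{it}=K$, or all such cells if there are fewer. Let $\mb S$ equal $\mb E$ on the selected cells and zero elsewhere. By \eqref{eq:ladder}, $\mb M_0+\mb S\in\cM_R$. Hence $G(\mb E)\ge\phi(\mb E,\mb S)=\norm{\mb S}^2$.

The selection depends only on the $\zeta_{it}$, so each selected cell contributes $1+K^2$ in expectation. As $K\to\infty$, the number of cells with $\zeta_{it}=K$ in a segment converges in law to a Poisson variable $\xi$ with mean $r$. This variable satisfies
\[
\EX\min(\xi,r)=r\big(1-e^{-r}r^r/r!\big)\ge r(1-e^{-1}).
\]
Since $(1-e^{-1})/\sqrt2>0.44$, every sufficiently large $K$ satisfies
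\[
\liminf_{N\to\infty}\ \EX\,G(\mb E)/\ell\ge0.44\,K\sqrt r .
\]

Insert this bound into \eqref{eq:convex} and \eqref{eq:lower}. As $\limsup(N+T)/\ell\le(1+\kappa^2)/c$,
\[
\frac{\BB}{\ell}\ge\frac{K^2(1-\theta)}2\Big\{0.44\sqrt r-\frac{C_0R(1+\kappa^2)}{cK}\Big\}-o_P(1).
\]
For $K\ge K_0(c,\kappa,R)$, the right side exceeds $0.21\sqrt r$ wpa1. By \eqref{eq:foc}, $b_N=\BB/\sqrt n+o_P(1)=\cO_P(1)$. Since $\ell/\sqrt n$ is bounded away from zero, Theorem \ref{t:bias} follows.

In Corollary \ref{c:threshold}, sufficiency follows from cases i) and iii) of Theorem \ref{t:invariance}. If $m/T\not\to0$, pass to a subsequence with $m\ge cT$. Take $\mb a_t=\mb c_i=\mb 0$ and the law $\mathbb P_K$ with $K\ge K_0$. By case i) and Theorem \ref{t:bias} with $\ell=m$, we have $\sqrt n(\hat\beta_R-\hat\beta_{R^0})=-b_N+o_P(1)$, which is bounded away from zero wpa1. \qed

\end{document}
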